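# Between the Minimum and the Maximum: A Universal Family of Bellman Closed Sketches

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite collection of statistics of the return is Bellman closed if dynamic programming can propagate it without error. With discounting, the known examples are built from moments, which are also Bellman unbiased, and from the minimum and maximum, which are not. We determine what else is closed once unbiasedness is dropped. We first construct *cluster sketches*, which recursively cut the support of the return at its long gaps and store the moments of each piece. They are finite-dimensional, continuous and exactly Bellman closed. We then prove that they are universal. Every $W_\infty$-continuous sketch with $N$ coordinates that is closed for all discount factors is a function of a cluster sketch. Its depth $D$ and moment order $L\le N$ can be chosen with $D=0$ or $2D+2+L\le N$, and this trade-off is tight. In particular, moments and extremes account for all such sketches with at most three coordinates, and new ones appear with four.

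---

Distributional reinforcement learning (DistRL) studies the law of the return (Bellemare et al., 2017; 2023). An algorithm can store only finitely many statistics of this law, called a *sketch*. The sketch can be updated exactly when it is *Bellman closed*. Two kinds of closed sketches are known in the discounted setting.

**Closed and unbiased sketches.** Rowland et al. (2019) showed that a closed sketch made of expectations consists of moments. Cho et al. (2025) allowed nonlinear statistics, required that they be estimable without bias from sampled transitions, and again arrived at moments.

**Closed sketches that are not unbiased.** Cho et al. (2025) also observed that the minimum and maximum of the return are closed but not unbiased. These are the only entries in region (A) of their Figure 1. They locate the two ends of the support and say nothing about its interior. This suggests a question:

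*What can a finite Bellman closed sketch know about the outcomes between the minimum and the maximum?*

It can know where the large holes are. Suppose that we store the two extremes and, if there is one, the gap of the support that is longer than half the range. Mixing with another law can only shorten a gap and lengthen the range. A gap that was too short to store is therefore never needed later, and four numbers suffice for an exact update. The same argument works for any threshold. It can be repeated inside each piece, and it lets us carry the mass and moments of every piece. Our main theorem says that this construction exhausts the possibilities.

Our contributions are the following.

- We construct cluster sketches and prove that they are continuous and Bellman closed, with or without discounting, but not Bellman unbiased (Theorem 3.4).
- We give their dynamic programming algorithm, `CS-DP`. From sampled transitions, it estimates the probability on either side of a stored gap without bias and with an error independent of the horizon (Proposition 4.1).
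- We prove that every continuous Bellman closed sketch is a function of a cluster sketch, with a tight bound on depth and order (Theorems 5.5 and 5.7). We assume no linearity, unbiasedness, monotonicity or smoothness.

## 1 Related Work

**Table 1.** Characterizations of statistics that admit exact dynamic programming.

| Work | Class considered | What remains |
|---|---|---|
| Rowland et al. (2019) | sketches of expectations | moments |
| Cho et al. (2025) | Bellman unbiased sketches | moments |
| Marthe et al. (2023) | one $W_1$-continuous objective, undiscounted control | mean, exponential utilities |
| Benyamine et al. (2026) | one monotone risk measure, uncertain kernels | mean, minimum, maximum |
| This work | all $W_\infty$-continuous sketches | functions of cluster sketches |

**Bellman closedness.** Moment recursions go back to Sobel (1982). Rowland et al. (2019, Theorem 4.3) proved the converse for expectations, and Wenliang et al. (2024) developed approximate updates for other expectations. Bringas Miranda et al. (2026) propagate moments together with the two endpoints of the support. In our terminology this is a cluster sketch of depth zero. We know of no earlier closed sketch of positive depth.

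**Single risk measures.** Marthe et al. (2023) and Benyamine et al. (2026) characterize single functionals that satisfy related dynamic programming principles. The latter build on the monotone additive statistics of Mu et al. (2024). These arguments use an ordering of distributions, which a vector-valued sketch does not provide.

**Ideas from other areas.** Approximation schemes for Subset Sum use a notion of approximation that preserves all gaps above a fixed length and is stable under unions and sumsets (Kellerer et al., 2003; Bringmann & Nakos, 2021). This is the closest precedent for one round of our construction. We use a relative threshold, apply it recursively, and attach moments. The cancellation step in Lemma 5.2 is standard for convex algebras (Romanowska & Smith, 1990; Sokolova & Woracek, 2015). The end of that lemma's proof is a local version of the argument of Rowland et al. (2019).

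## 2 Preliminaries

**Distributions and Bellman updates.** Let $\mathscr P$ be the set of compactly supported probability measures on $\mathbb R$, and let $\mathcal B_{r,\gamma}(x)=r+\gamma x$. Under a fixed policy, consider a state with reward $r\in[0,1]$ whose successors have probabilities $p_1,\dots,p_n$ and return laws $\eta_1,\dots,\eta_n$. Its return law is

$$(\mathcal B_{r,\gamma})_\#\sum_{i=1}^n p_i\eta_i. \tag{1}$$

**Continuity.** A sketch is a map $\psi:\mathscr P\to\mathbb R^N$. Some regularity is needed, since a single real number can encode a whole distribution. Throughout, *continuous* refers to the metric

$$W_\infty(\mu,\nu)=\sup_{0<u<1}|F_\mu^{-1}(u)-F_\nu^{-1}(u)|.$$

This requirement is weaker than continuity in any $W_p$ with $p<\infty$. It holds for moments, central moments, categorical statistics, quantiles, the minimum and the maximum.

**Additional notation.** A map $\psi$ is a *function of* $\psi'$ if $\psi'(\mu)=\psi'(\nu)$ implies $\psi(\mu)=\psi(\nu)$. Two maps are *equivalent* if each is a function of the other. For a nonempty compact set $K\subset\mathbb R$, let $\operatorname{hull}K=[\min K,\max K]$ and $K^\delta=K+[-\delta,\delta]$. A *gap* of $K$ is a component of $\operatorname{hull}K\setminus K$. The length of an interval $I$ is $|I|$.

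## 3 Cluster Sketches in Distributional RL

### 3.1 Bellman Closedness and Unbiasedness

**Definition 3.1** (Rowland et al., 2019). A sketch $\psi$ is **closed at $\gamma$** if, for all $r$ and $p$, its value on (1) is determined by $\psi(\eta_1),\dots,\psi(\eta_n)$. It is **Bellman closed** if it is closed at every $\gamma\in(0,1)$.

**Definition 3.2** (Cho et al., 2025). A sketch $\psi$ is **Bellman unbiased** if there are an integer $k$ and a map $\phi$ with the following property. For every update (1), draw $k$ indices $i$ independently from $p$ and apply $\phi$ to the corresponding sketches $\psi((\mathcal B_{r,\gamma})_\#\eta_i)$. The expectation of the result is the sketch of (1).

### 3.2 Cluster Sketches

**Definition 3.3** (Cluster sketch). Fix a threshold $c\in(0,1)$, a depth $D\ge0$ and an order $L\ge0$. For a nonempty compact set $K$, let $C_0(K)=\operatorname{hull}K$. Obtain $C_{d+1}(K)$ by deleting, from each component $I$ of $C_d(K)$, the gaps of $K$ in $I$ that are longer than $c|I|$.

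The **clusters** of $\eta\in\mathscr P$ are the components of $C_D(\operatorname{supp}\eta)$. The **cluster sketch** is the list

$$G_{c,D,L}(\eta)=\Big\{\Big(I,\ \int_I 1\,d\eta,\ \int_I x\,d\eta,\ \dots,\ \int_I x^L\,d\eta\Big): I\text{ is a cluster of }\eta\Big\}.$$

Clusters are closed intervals, possibly single points. An interval $I$ contains fewer than $1/c$ gaps longer than $c|I|$. Hence there are at most $Q=\lceil1/c\rceil^D$ clusters.

**Theorem 3.4.** *For all $c$, $D$ and $L$:*

*(a) $G_{c,D,L}$ is closed at every $\gamma\in(0,1]$.*

*(b) It is equivalent to a continuous sketch with $O((L+1)Q)$ coordinates.*

*(c) No sketch equivalent to it is Bellman unbiased.*

The list of clusters jumps when a gap crosses the threshold. Part (b) shows that a suitable choice of coordinates removes these jumps.

A cluster sketch is a histogram whose bins are chosen by the distribution. A shifted bin of a categorical representation usually straddles two bins, which forces a projection. A shifted cluster always falls inside a single new cluster.

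## 4 `CS-DP`: Cluster Sketch Dynamic Programming

**Overview.** To update a state, `CS-DP` moves the clusters of its successors by $\mathcal B_{r,\gamma}$ and applies $C_D$ to their union. It then adds up the moments that fall in each new cluster. Appendix A gives the pseudocode. The memory per state does not depend on the horizon. In a discounted infinite-horizon problem, the Bellman operator is a $W_\infty$-contraction (Bellemare et al., 2017), so the iterates converge in the coordinates of Theorem 3.4(b).

Now consider a finite episodic MDP with known deterministic rewards and a fixed deterministic policy. Draw $k$ independent successors for each step and state, and run `CS-DP` on the empirical kernels. Let $\eta$ be the true return law at the initial state. Let $\hat F(t)$ be the total mass of the computed clusters that lie to the left of $t$.

**Proposition 4.1.** *Almost surely, every computed cluster lies in a cluster of $\eta$. For every $t\notin C_D(\operatorname{supp}\eta)$ we have $\mathbb E\hat F(t)=F_\eta(t)$. With probability at least $1-\delta$, all such $t$ satisfy*

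$$|\hat F(t)-F_\eta(t)|\le\sqrt{\frac{\log(2Q/\delta)}{2k}}.$$

Sampling can miss rare outcomes and thereby shrink or split a cluster. It cannot bridge a stored gap of the true return.

## 5 Theoretical Analysis

Fix a continuous Bellman closed sketch $\psi:\mathscr P\to\mathbb R^N$. We study the pairs of laws that it cannot tell apart.

**Definition 5.1.** Write $\mu\approx\nu$ if $\psi(A_\#\mu)=\psi(A_\#\nu)$ for every increasing affine map $A$.

**Lemma 5.2** (Connected supports). *There is an integer $L$ with $0\le L\le N$ such that:*

*(a) If $\mu\approx\nu$, then $\mu$ and $\nu$ have the same first $L$ moments.*

*(b) If $\mu$ and $\nu$ have the same first $L$ moments and their supports are the same nondegenerate interval, then $\mu\approx\nu$.*

Fix this $L$. A *block set* is a nonempty finite union of disjoint nondegenerate compact intervals. For laws carried by a block set $K$, write $\mu\equiv_K\nu$ if their moments of orders $0,\dots,L$ agree on every component of $K$.

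**Definition 5.3** (Free extension). A block set $K'$ **extends** a block set $K$ if $K\subset K'$ and every component of $K'$ meets $K$. The extension is **free**, written $K\sqsubseteq K'$, if

$$\operatorname{supp}\mu=K,\quad \operatorname{supp}\nu=K',\quad \mu\equiv_{K'}\nu\quad\Longrightarrow\quad\mu\approx\nu .$$

Thus a free extension enlarges the support without the sketch noticing. The next lemma says that a support with too many endpoints always has one.

**Lemma 5.4** (Growth). *Let $K\subset[0,1]$ be a block set whose components have length at least $\ell>0$. Let $E$ be a set of endpoints of these components with $|E|+L>N$. Then $K\sqsubseteq K\cup J$ for some interval $J$ that starts at a point of $E$, points away from that point's component, and satisfies $\ell^4/384\le|J|<\ell$.*

Repeated use of this lemma leads to our main result.

**Theorem 5.5** (Universality). *Let $\psi:\mathscr P\to\mathbb R^N$ be continuous and Bellman closed. There are $c\in(0,1)$ and $L\le N$ such that $\psi$ is a function of $G_{c,D,L}$, where*

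$$D=\max\Big\{0,\ \Big\lfloor\frac{N-L}{2}\Big\rfloor-1\Big\}.$$

Theorems 3.4 and 5.5 immediately give the following.

**Corollary 5.6.** *A statistical functional is a function of some continuous Bellman closed sketch if and only if it is a function of some cluster sketch. A continuous Bellman closed sketch with $N\le3$ is a function of the minimum, the maximum and the first $N$ moments. On laws with connected support, the same holds for every $N$.*

**Theorem 5.7** (Tightness).

*(a) For all $D\ge1$ and $L\ge0$, there is a continuous Bellman closed sketch with $2D+2+L$ coordinates that is a function of $G_{c,D',L'}$ only if $D'\ge D$ and $L'\ge L$.*

*(b) For every $c_0>0$, there is a continuous Bellman closed sketch with four coordinates that is a function of $G_{c,D,L}$ only if $c<c_0$.*

*(c) There is a continuous sketch with two coordinates that depends only on the support, is closed at $\gamma=1$, and is not a function of any cluster sketch.*

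So the trade-off between depth and order is exact, and the threshold must depend on the sketch. Closedness at $\gamma=1$ alone does not imply universality.

The proof of Theorem 5.5 has two main ingredients.

1. The Borsuk–Ulam theorem replaces linear algebra. It turns any continuous family of laws with $N+1$ parameters into a pair that $\psi$ cannot distinguish.
2. That pair may differ at many endpoints at once. We construct affine maps from the tangent lines of two parabolas. Each map hides all but one of these differences inside a given support, and mixing then isolates the remaining one. This step uses both rewards and discounting.

## 6 Conclusions

Bellman closedness allows more than moments and extremes. A finite sketch can follow a hierarchy of long gaps in the support, together with the moments between them. Under $W_\infty$-continuity and closedness at all discount factors, it can follow nothing else. We leave open the classification at a single fixed discount factor and the classification for vector-valued rewards.

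# Appendix

## A Pseudocode of `CS-DP`

**Input:** $c,D,L$, a discount $\gamma\in(0,1]$, and the rewards $r_h$ and kernels $\mathbb P_h$ of the policy.

Give each state at step $H+1$ the single cluster $\{0\}$ with moments $(1,0,\dots,0)$. Then, for $h=H,\dots,1$ and each state $s$, with $r=r_h(s)$:

1. For every $s'$ with $p=\mathbb P_h(s'\mid s)>0$ and every stored cluster $(I,m_0,\dots,m_L)$ of $s'$, form the interval $r+\gamma I$ with moments $m_l'=p\sum_{j\le l}\binom lj r^{l-j}\gamma^jm_j$.
2. Let $U$ be the union of these intervals, and compute $C_D(U)$.
3. Store each component of $C_D(U)$ with the sum of the moment vectors of the intervals it contains.

## B Proofs

### B.1 Tools

We use two classical theorems.

- **Borsuk–Ulam.** If $n>N$, every continuous map $f:\partial[-1,1]^n\to\mathbb R^N$ has a point $t$ with $f(t)=f(-t)$.
- **Krein–Šmulian.** In the dual of a separable Banach space, a weak\* sequentially closed subspace is weak\* closed.

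Convergence in $W_\infty$ implies weak convergence and Hausdorff convergence of supports. Affine pushforwards and mixtures with fixed weights are $W_\infty$-continuous. We also need a partial converse.

**(W)** Suppose that $\mu_k\to\mu$ weakly, $\operatorname{supp}\mu=[a,b]$, and $\operatorname{supp}\mu_k\subset[a_k,b_k]$ with $a_k\to a$ and $b_k\to b$. Then $W_\infty(\mu_k,\mu)\to0$.

Indeed, the quantile functions are monotone and converge pointwise to a continuous function running from $a$ to $b$. Since their values lie in $[a_k,b_k]$, the convergence is uniform.

**Lemma B.1** (Moment matching). *Let $\mu$ be a finite positive measure whose support is an infinite subset of a compact interval $J$. For any $L$, some density on $J$, bounded above and away from zero, has the same moments of orders $0,\dots,L$ as $\mu$.*

*Proof.* The moment vectors of such densities form a convex cone. Suppose that the vector of $\mu$ is outside it. Separation gives a nonzero polynomial $P$ with $\int P\,d\mu\le0$ and $\int_JPf\ge0$ for all such densities $f$. The second condition forces $P\ge0$ on $J$. The first then forces $P$ to vanish on an infinite set, a contradiction. ∎

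**Lemma B.2.** *The map $C_D$ commutes with increasing affine maps and has the following properties.*

*(a) If $K\subset K'$, then $C_D(K)\subset C_D(K')$.*

*(b) If $K\subset K'\subset C_D(K)$, then $C_D(K')=C_D(K)$.*

*(c) $C_D(K)^\delta\subset C_D(K^\delta)=C_D\big(C_D(K)^\delta\big)$. The inclusion is an equality for small $\delta$.*

*Proof.* Equivariance is clear.

(a) The set $C_{d+1}(K)$ is the union of all intervals $[a,b]$ such that $a,b\in K$ lie in a common component $I$ of $C_d(K)$ and $0\le b-a\le c|I|$. The claim follows by induction on $d$.

(b) Suppose that $C_d(K')=C_d(K)$ with $d<D$. A gap of $K$ deleted in round $d+1$ is also a gap of $K'$, so it is deleted for $K'$ too. Hence $C_{d+1}(K')\subset C_{d+1}(K)$, and (a) gives equality.

(c) For $|u|\le\delta$ we have $C_D(K)+u=C_D(K+u)\subset C_D(K^\delta)$. Thus $K^\delta\subset C_D(K)^\delta\subset C_D(K^\delta)$, and (b) applies. Only finitely many gaps $g$ of $K$ are deleted, each because of a strict inequality $|g|>c|I|$. For small $\delta$ we still have $|g|-2\delta>c(|I|+2\delta)$. Induction on the rounds gives the last claim. ∎

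### B.2 Proof of Theorem 3.4

**(a)** Let $K$ be the support of (1). Let $U$ be the union of the sets $\mathcal B_{r,\gamma}(C_D(\operatorname{supp}\eta_i))$ over all $i$ with $p_i>0$. Lemma B.2(a) gives $K\subset U\subset C_D(K)$, so $C_D(U)=C_D(K)$ by Lemma B.2(b). Each moved cluster is a connected subset of $C_D(K)$ and therefore lies in exactly one new cluster. Its contribution to the moments is given by the binomial formula in Appendix A.

**(b)** Let $K=\operatorname{supp}\eta$. For $x\in\operatorname{hull}K$, define

$$f(x)=\inf\{\delta\ge0:x\in C_D(K^\delta)\},\qquad f_l(x)=f(x)\int_{(-\infty,x]}y^l\,d\eta(y)\quad(0\le l\le L).$$

Set these functions to zero outside the hull. Our coordinates are $\min K$, $\max K$, the first $L$ moments of $\eta$, and the integrals of $f,f_0,\dots,f_L$ against $x^j\,dx$ for $0\le j\le16Q$.

*Continuity.* By Lemma B.2(a), the infimum defining $f(x)$ is 1-Lipschitz in $K$ for the Hausdorff metric. If $\eta_k\to\eta$ in $W_\infty$, the partial moments converge at every $x$ that is not an atom of $\eta$. Bounded convergence shows that all coordinates are continuous.

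*The cluster sketch determines the coordinates.* The function $f$ vanishes on $C_D(K)$, and by Lemma B.2(c) it depends only on $C_D(K)$. On a deleted gap, each partial moment is constant and equals a sum of cluster moments.

*The coordinates determine the cluster sketch.* Let $x$ lie in a deleted gap with midpoint $z$. For $\delta<\operatorname{dist}(x,K)$, the points $x$ and $z$ lie in the same gap of $K^\delta$. Then $C_D(K^\delta)$ contains both or neither. It follows that

$$f(x)=\min\{\operatorname{dist}(x,K),f(z)\},$$

and $f(z)>0$ by Lemma B.2(c). So each of $f,f_0,\dots,f_L$ is continuous, compactly supported and piecewise affine, with at most $4Q$ breakpoints.

The difference of two such functions changes sign at most $16Q$ times. If it is nonzero, a polynomial of degree at most $16Q$ with matching signs has a positive integral against it. Hence the coordinates determine $f$ and all $f_l$.

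The deleted gaps are the components of $\{f>0\}$. On each of them, $f_l/f$ is the $l$th moment of the part of $\eta$ to its left. Taking differences, and using the total moments for the last cluster, recovers $G_{c,D,L}(\eta)$.

**(c)** Let $\eta_0$ be uniform on $[0,1]$. By Lemma B.1, some $\eta_1$ with support $[0,2]$ has the same first $L$ moments. Consider (1) with weights $1-p$ and $p$ on these two laws. Its cluster sketch is constant for $p\in(0,1]$ and takes a different value at $p=0$. The expectation of an estimator based on $k$ sampled sketches is a polynomial in $p$, so it cannot behave in this way. ∎

### B.3 Proof of Proposition 4.1

Let $\hat\eta$ be the return law of the empirical MDP. The algorithm outputs $G_{c,D,L}(\hat\eta)$. Almost surely $\operatorname{supp}\hat\eta\subset\operatorname{supp}\eta$, so Lemma B.2(a) gives the first claim. In particular, $\hat F(t)=F_{\hat\eta}(t)$ for $t\notin C_D(\operatorname{supp}\eta)$.

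We use the averaging device of Hoeffding (1963). At each step and state, permute the $k$ samples by an independent uniform permutation. Let $Z_i$ be the return of the trajectory that always uses the $i$th permuted sample. The $Z_i$ are independent with law $\eta$. Given the original data, each has law $\hat\eta$. Therefore

$$\hat F(t)=\mathbb E\Big[\frac1k\sum_i\mathbf 1\{Z_i\le t\}\ \Big|\ \text{data}\Big].$$

This proves unbiasedness. Jensen's inequality and Hoeffding's lemma give $\mathbb E\,e^{\lambda(\hat F(t)-F_\eta(t))}\le e^{\lambda^2/(8k)}$ for all real $\lambda$. So the error exceeds $\epsilon$ with probability at most $2e^{-2k\epsilon^2}$. The error is zero outside the hull and constant on each of the fewer than $Q$ deleted gaps. A union bound finishes the proof. ∎

### B.4 Proof of Lemma 5.2

**Lemma B.3.** *The equivalence relation $\approx$ is preserved by increasing affine maps, by $W_\infty$-limits, and by finite mixtures with common weights. If $n>N$ and $t\mapsto X_t\in\mathscr P$ is continuous on $\partial[-1,1]^n$, then $X_t\approx X_{-t}$ for some $t$.*

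*Proof.* The first two properties follow from the definition and from continuity. For mixtures, write $A=\mathcal B_{0,1/2}\circ(2A)$ and use closedness at $1/2$.

For the last claim, let $Z_A=\{t:\psi(A_\#X_t)=\psi(A_\#X_{-t})\}$. This set is compact, and it is nonempty by Borsuk–Ulam.

Every $B=\mathcal B_{r,\gamma}$ with $r\ge0$ and $\gamma\in(0,1)$ is the $m$-fold iterate of a map $\mathcal B_{r',\gamma^{1/m}}$. Here $0\le r'\le r/(m\gamma)$, so $r'\le1$ for large $m$. Closedness therefore gives $Z_A\subset Z_{B\circ A}$.

Given $A_1,\dots,A_j$, take $A(x)=a(x-b)$ with $a$ and $b$ large. Each $A_i\circ A^{-1}$ is then such a map $B$, so $Z_A\subset\bigcap_iZ_{A_i}$. By compactness, all the sets $Z_A$ have a common point. ∎

*Proof of Lemma 5.2.* Let $I=[0,1]$ and

$$W=\{a(\alpha-\beta):a\ge0,\ \alpha\approx\beta\text{ probability measures on }I\}.$$

By Lemma B.3, $W$ is a linear space of signed measures of total mass zero.

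*Step 1: if $\mu$ and $\nu$ have support $I$ and $\mu-\nu\in W$, then $\mu\approx\nu$.* Write $\mu-\nu=a(\alpha-\beta)$ with $\alpha\approx\beta$. For $\epsilon\in(0,1)$ and $u\in[0,1]$, let

$$m_u=(1-\epsilon)\big(u\mu+(1-u)\nu\big)+\epsilon\beta .$$

Choose $n$ so large that $\lambda=(1-\epsilon)a/n\le\epsilon$. Then $m_u=(1-\lambda)\rho+\lambda\beta$ for a probability measure $\rho$, and $m_{u+1/n}=(1-\lambda)\rho+\lambda\alpha$. Hence $m_u\approx m_{u+1/n}$, and so $m_0\approx m_1$. Let $\epsilon\to0$ and use (W).

*Step 2: any $N+1$ signed measures $\sigma_i$ of mass zero on $I$ have a nontrivial combination in $W$.* Let $X_t$ be the normalization of $\mathrm{Leb}_I+\sum_i(|\sigma_i|+t_i\sigma_i)$. The normalizing constant does not depend on $t$, and $X_t$ is continuous by (W). Lemma B.3 gives $t\ne0$ with $\sum_it_i\sigma_i\in W$.

*Step 3: $W$ is weak\* closed.* Let $\sigma_k\in W$ converge weak\* to $\sigma$. Their total variations are bounded by some $a>0$. Using Jordan decompositions, write $\sigma_k=a(\alpha_k-\beta_k)$ with probability measures $\alpha_k,\beta_k\ge\frac12\mathrm{Leb}_I$. Step 1 gives $\alpha_k\approx\beta_k$. Along a subsequence they converge weakly to limits $\alpha,\beta$ with support $I$. By (W), $\alpha\approx\beta$, so $\sigma\in W$. Now apply Krein–Šmulian.

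*Step 4: identification of $W$.* By Steps 2 and 3, $W$ is the annihilator of a space $V\subset C(I)$ that contains the constants and has dimension at most $N+1$. By affine invariance, $V$ is stable under $f\mapsto f(a+b\,\cdot)$ whenever $0\le a<a+b\le1$.

Step 2 also provides a nonzero finitely supported measure $\sum_iw_i\delta_{x_i}\in W$. Let $j$ be the least integer with $\sum_iw_ix_i^j\ne0$. Every $f\in V$ satisfies

$$\sum_iw_if(a+bx_i)=0 .$$

A mollification of $f$ satisfies the same identity for $a$ away from the boundary and small $b>0$. Taylor expansion in $b$ shows that its $j$th derivative vanishes there. Passing to the limit, $f$ is a polynomial.

Differentiating $f(a+b\,\cdot)$ in $a$ produces an element of $V$ whose degree is one lower. Hence $V$ consists of all polynomials of degree at most some $L\le N$.

For laws on $I$, (a) now follows from the definition of $W$. For laws with support $I$, (b) follows from Step 1. Affine invariance gives the general case. ∎

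### B.5 Properties of Free Extensions

Applying Lemmas 5.2(b) and B.1 to each component gives two facts about block sets.

**(M1)** If $\mu$ and $\nu$ both have support $K$ and $\mu\equiv_K\nu$, then $\mu\approx\nu$.

**(M2)** If $\mu$ has support $K$ and $K'$ extends $K$, then some $\mu'\equiv_{K'}\mu$ has a density bounded above and away from zero on $K'$.

The relation $\sqsubseteq$ is invariant under increasing affine maps, and it is reflexive by (M1).

**Lemma B.4.**

*(a) The relation $\sqsubseteq$ is transitive.*

*(b) Let $K'$ extend $K$. Suppose that $\alpha\approx\beta$, $\alpha\equiv_{K'}\beta$, $\alpha$ has a bounded density, $\operatorname{supp}\alpha\subset K$, and $K\cup\operatorname{supp}\beta=K'$. Then $K\sqsubseteq K'$.*

*(c) If $K\sqsubseteq K''$, $K'$ extends $K$, and $K'\subset K''$, then $K\sqsubseteq K'$.*

*(d) Let $J$ be a compact interval such that $K\cap J$ is a block set and $K\cap J\sqsubseteq J$. Then $K\sqsubseteq K\cup J$.*

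*Proof.* (a) Use (M2) to insert a law supported on the middle set.

(b) Let $\mu,\nu$ be as in Definition 5.3. By (M1) and (M2), we may assume that $\mu$ has a density bounded away from zero on $K$. For small $\lambda>0$, we can write $\mu=(1-\lambda)\rho+\lambda\alpha$ with $\operatorname{supp}\rho=K$. Then $\mu\approx(1-\lambda)\rho+\lambda\beta$. The latter law has support $K'$ and the same component moments as $\nu$. Apply (M1).

(c) Take $\alpha$ uniform on $K$, and use (M2) to choose $\beta\equiv_{K''}\alpha$ with support $K''$. Then $\alpha\approx\beta$, so (b) gives $K'\sqsubseteq K''$. Now let $\mu\equiv_{K'}\nu$ have supports $K$ and $K'$. Choose $\omega\equiv_{K''}\mu$ with support $K''$. Then $\mu\approx\omega\approx\nu$.

(d) Apply (b) with $\alpha$ uniform on $K\cap J$ and $\beta\equiv_J\alpha$ with support $J$. ∎

### B.6 Proof of Lemma 5.4

Let the components of $K$ be $[x_j,y_j]$ for $1\le j\le n$.

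*Step 1: an affine map for each endpoint.* Consider the $2n$ affine functions

$$u_j(z)=2+z^2-(z-y_j)^2,\qquad v_j(z)=-2-z^2+(z-x_j)^2 .$$

Their slopes lie in $[-2,2]$. On $[0,1]$ we have $1\le u_j\le3$ and $-3\le v_j\le-1$. Distinct right endpoints are at least $\ell$ apart, and so are distinct left endpoints. For $\varphi$ in this family, it follows that

$$(u_j-\varphi)(y_j)\ge\ell^2\quad(\varphi\ne u_j),\qquad(\varphi-v_j)(x_j)\ge\ell^2\quad(\varphi\ne v_j). \tag{2}$$

Set $\epsilon=\ell^2/48$, $\tau=\epsilon\ell^2/4$ and $A_\varphi(z)=z+\epsilon\varphi(z)$. The slope of $A_\varphi$ lies in $[1/2,2]$. Let

$$y_j'=A_{u_j}^{-1}(y_j),\qquad x_j'=A_{v_j}^{-1}(x_j).$$

These points are within $6\epsilon$ of $y_j$ and $x_j$, so $x_j'<y_j'$. The differences in (2) are 4-Lipschitz. Hence (2) holds at $y_j'$ and $x_j'$ with $\ell^2/2$ in place of $\ell^2$. For $\varphi\ne u_j$ this gives

$$A_\varphi(y_j')=y_j-\epsilon(u_j-\varphi)(y_j')\le y_j-2\tau .$$

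The left endpoints are symmetric. Therefore

$$A_\varphi(y_j'+\tau)\le y_j\quad(\varphi\ne u_j),\qquad A_\varphi(x_j'-\tau)\ge x_j\quad(\varphi\ne v_j). \tag{3}$$

*Step 2: a family with $|E|+L$ parameters.* Let $t\in[-1,1]^E$ and $w\in[-1,1]^L$. For an endpoint $e$, put $\tau_e=\tau(1+t_e)/2$ if $e\in E$, and $\tau_e=0$ otherwise. Define

$$I_j=[x_j',y_j'],\qquad J_j(t)=[x_j'-\tau_{x_j},\ y_j'+\tau_{y_j}].$$

Let $P_{j,t}$ and $q_1,\dots,q_L$ be the polynomials of degree at most $L$ that satisfy, for $0\le l\le L$,

$$\int_{I_j}z^lP_{j,t}(z)\,dz=\int_{J_j(t)\setminus I_j}z^l\,dz,\qquad\int_{I_1}z^lq_i(z)\,dz=\mathbf 1\{l=i\}.$$

Let $\xi_j$ have density

$$\frac{\mathbf 1_{I_j}}{|I_j|}+\kappa\Big(\mathbf 1_{J_j(t)\setminus I_j}-P_{j,t}\mathbf 1_{I_j}+\mathbf 1\{j=1\}\sum_{i=1}^Lw_iq_i\mathbf 1_{I_1}\Big).$$

For a sufficiently small fixed $\kappa>0$, this is a bounded probability density with support $J_j(t)$, for all $(t,w)$. Its first $L$ moments do not depend on $t$. By (W), the law $X_{t,w}=\frac1n\sum_j\xi_j$ is continuous in $(t,w)$. For $1\le l\le L$, its $l$th moment is a constant plus $\kappa w_l/n$.

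*Step 3: isolating one endpoint.* Lemma B.3 gives a boundary point $(t,w)$ of the cube with $X_{t,w}\approx X_{-t,-w}$. Lemma 5.2(a) forces $w=0$. Hence $|t_e|=1$ for some $e\in E$. After exchanging $t$ and $-t$, we may assume that $t_e=-1$.

Suppose that $e=y_j$; the case $e=x_j$ is symmetric. Let $A=A_{u_j}$, $\alpha=A_\#X_{t,0}$ and $\beta=A_\#X_{-t,0}$. Then $\alpha\approx\beta$.

By (3) and $A(y_j')=y_j$, the $i$th piece of $\alpha$ is supported in $[x_i,y_i]$ for every $i$. The same holds for $\beta$ when $i\ne j$. The $j$th piece of $\beta$ has support $[x,A(y_j'+\tau)]$ for some $x\in[x_j,y_j)$. Thus

$$K\cup\operatorname{supp}\beta=K\cup J,\qquad J=[y_j,A(y_j'+\tau)].$$

Corresponding pieces of $\alpha$ and $\beta$ have equal moments and lie in the same component of $K\cup J$. Lemma B.4(b) gives $K\sqsubseteq K\cup J$. Finally, $\tau/2\le|J|\le2\tau$ and $\tau=\ell^4/192$. ∎

### B.7 Proof of Theorem 5.5

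If $K'$ extends $K$, then every gap of $K'$ lies in a gap of $K$. We use this observation several times.

**Lemma B.5.** *Let $K$ be a block set.*

*(a) It has a free extension with the same hull and at most $N$ gaps.*

*(b) For every $R>0$, it has a free extension that has diameter at least $R$ or at most $(N-L)/2$ components.*

*Proof.* While the conclusion fails, apply Lemma 5.4 after translating and rescaling.

For (a), divide by $\operatorname{diam}K$ and let $E$ consist of the endpoints of the gaps. The added interval is shorter than the neighboring component, so the hull is unchanged. For (b), divide by $R$ and let $E$ consist of all endpoints.

Components never shrink, so one value of $\ell$ works at every step. Each step either merges two components or increases the Lebesgue measure by at least a fixed amount. The diameter stays bounded while the process runs, so it terminates. ∎

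**Lemma B.6.** *There is $c\in(0,1)$ such that $K\sqsubseteq\operatorname{hull}K$ for every block set $K$ whose gaps have length at most $c\operatorname{diam}K$.*

*Proof.* We first find $\theta\in(0,1/2)$ such that

$$[0,1]\setminus(a,b)\sqsubseteq[0,1]\quad\text{whenever }0<a<b\le\theta\ \text{ or }\ 1-\theta\le a<b<1. \tag{4}$$

Suppose that there is no such $\theta$. Choosing successively smaller values of $\theta$, we obtain $N+1$ counterexamples $(a_j,b_j)$ with disjoint closures. Take $\delta>0$ such that the intervals $[a_j-\delta,b_j]$ are disjoint subsets of $(0,1)$. Let $X_t$ be the average of the uniform laws on

$$\big[a_j-\delta,\ a_j+\tfrac12(1+t_j)(b_j-a_j)\big],\qquad1\le j\le N+1.$$

By Lemma B.3, $X_t\approx X_{-t}$ for some $t$ with a coordinate $t_j=-1$. The support of $X_t$ avoids $(a_j,b_j)$, while that of $X_{-t}$ covers it. Their first $L$ moments agree by Lemma 5.2(a). Lemma B.4(b) shows that $(a_j,b_j)$ is not a counterexample. This proves (4).

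Now suppose that a gap of a block set is shorter than $\theta$ times an adjacent component. Let $J$ consist of that component, the gap, and a very short part of the component on the other side. By (4) and Lemma B.4(d), filling the gap is a free extension.

Set $c=\theta/(4N+4)$ and normalize $\operatorname{diam}K=1$. By Lemma B.5(a), we may assume that $K$ has at most $N$ gaps. They have total length at most $1/2$, so some component has length at least $1/(2N+2)>c/\theta$. This component can absorb the adjacent gaps one after another until it is the whole hull. ∎

Fix this $c$, and let $D$ be as in Theorem 5.5.

**Lemma B.7.** *Every block set satisfies $K\sqsubseteq C_D(K)$.*

*Proof.* By Lemma B.4(c), it suffices to find a free extension of $K$ that contains $C_D(K)$. Take $K'$ from Lemma B.5(b) with $R=\operatorname{diam}K/c$.

Suppose first that $\operatorname{diam}K'\ge R$. The gaps of $K'$ have length at most $\operatorname{diam}K\le c\operatorname{diam}K'$. By Lemma B.6, $K\sqsubseteq\operatorname{hull}K'$, and this interval contains $C_D(K)$.

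Otherwise $K'$ has at most $D$ gaps. If a round of Definition 3.3 deletes nothing, neither does any later round. Hence round $D+1$ deletes no gap of $K'$. For every component $I$ of $C_D(K')$, Lemma B.6 therefore gives $K'\cap I\sqsubseteq I$. Fill these components in turn using Lemma B.4(d). We obtain $K\sqsubseteq C_D(K')$, and this set contains $C_D(K)$ by Lemma B.2(a). ∎

*Proof of Theorem 5.5.* Let $G_{c,D,L}(\mu)=G_{c,D,L}(\nu)$, and let $U$ be the union of the common clusters. Let $\mu_\delta$ and $\nu_\delta$ be the convolutions of $\mu$ and $\nu$ with the uniform law on $[-\delta,\delta]$. Their supports are block sets. By Lemma B.2(c),

$$C_D(\operatorname{supp}\mu_\delta)=C_D(\operatorname{supp}\nu_\delta)=C_D(U^\delta)=:K' .$$

For each original cluster $I$, the convolutions of $\mu|_I$ and $\nu|_I$ have the same moments of orders $0,\dots,L$. Both are carried by $I^\delta$, which lies in one component of $K'$. Hence $\mu_\delta\equiv_{K'}\nu_\delta$.

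By (M2), choose $\omega\equiv_{K'}\mu_\delta$ with support $K'$. Lemma B.7 gives $\mu_\delta\approx\omega\approx\nu_\delta$. The convolution moves each law by at most $\delta$ in $W_\infty$. Letting $\delta\to0$ yields $\psi(\mu)=\psi(\nu)$. ∎

### B.8 Proof of Theorem 5.7

Write $K=\operatorname{supp}\eta$ and $m=\min K$. The proof of Theorem 3.4(a) shows that a set $S(K)\supset K$ can be updated exactly whenever $S$ is affine equivariant and has properties (a) and (b) of Lemma B.2.

**(a)** Say that $K$ *splits* if it has a gap longer than half its diameter. Such a gap is unique, and it divides $K$ into a left part $K_-$ and a right part $K_+$. Define

$$S_D(K)=\begin{cases}S_{D-1}(K_-)\cup\operatorname{hull}K_+&\text{if }D\ge1\text{ and }K\text{ splits},\\ \operatorname{hull}K&\text{otherwise.}\end{cases}$$

*Closedness.* We have $S_D(K)\subset S_{D-1}(K)$. We prove monotonicity by induction on $D$. Let $K\subset K'$.

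- If $K'$ does not split, or if $K\subset K'_+$, the claim is immediate.
- If $K\subset K'_-$, then $S_D(K)\subset S_{D-1}(K)\subset S_{D-1}(K'_-)$.
- If $K$ meets both parts, then it splits with $K_\pm\subset K'_\pm$, and the induction hypothesis applies.

If $K\subset K'\subset S_D(K)$, the two sets split at the same gaps throughout the recursion, so $S_D(K')=S_D(K)$. Therefore $S_D(K)$ together with the first $L$ moments is Bellman closed.

*Coordinates.* Let $(a_d,b_d)$ be the $d$th gap removed, and put $a_0=\max K$ and $w_0=1$. Set

$$w_d=w_{d-1}\big(b_d-a_d-\tfrac12(a_{d-1}-m)\big)$$

if this gap exists, and $w_d=a_d=0$ otherwise. Use the coordinates $m$, $a_0$, the pairs $(w_d,w_da_d)$ for $1\le d\le D$, and the first $L$ moments. There are $2D+2+L$ of them, and they determine the gaps successively.

Continuity follows by induction on $d$. Near a law with $w_{d-1}>0$, the set $K\cap[m,a_{d-1}]$ varies continuously in the Hausdorff metric. So does the length of its longest gap, and so does the position of that gap when $w_d>0$. Near a law with $w_{d-1}=0$, use $0\le w_d\le w_{d-1}\operatorname{diam}K$. In both cases $a_d$ is locally bounded.

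*Lower bounds.* If $L'<L$, perturb the uniform density on $[-1,1]$ by a small multiple of the Legendre polynomial of degree $L$. This changes our sketch and preserves $G_{c,D',L'}$.

If $D'<D$, take $0<\epsilon<\min\{c,1/2\}$ and a law with support

$$K=[0,\epsilon^D]\cup\{\epsilon^{D-1},\dots,\epsilon,1\}.$$

Our sketch records all $D$ gaps. On the other hand, induction gives $[0,\epsilon^d]\subset C_d(K)$ for $d<D$, so $[0,\epsilon^{D-1}]\subset C_{D'}(K)$. By Lemma B.1, we can spread the mass on $[0,\epsilon^D]$ over $[0,\epsilon^{D-1}]$ while keeping its moments up to order $L'$. This fills the last recorded gap. By Lemma B.2(b), it preserves $G_{c,D',L'}$.

**(b)** Fix $0<\epsilon<\min\{c_0/2,1/3\}$. Record a gap $(a,b)$ if

$$b-a>\epsilon\operatorname{diam}K\qquad\text{and}\qquad a-m<\epsilon(b-a).$$

At most one gap qualifies, because any gap to the right of a recorded one violates the second condition. Let $S(K)$ be the hull minus the recorded gap.

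If $K\subset K'$, a recorded gap of $K'$ either lies outside $\operatorname{hull}K$ or lies in a gap of $K$ that satisfies both conditions. Hence $S$ is monotone. If also $K'\subset S(K)$, a recorded gap of $K$ is recorded for $K'$, so $S(K')=S(K)$. Thus $S$ is Bellman closed.

Let $w=(b-a-\epsilon\operatorname{diam}K)\,(\epsilon(b-a)-(a-m))$ if a gap is recorded, and $w=a=0$ otherwise. The coordinates $(m,\max K,w,wa)$ are continuous. They determine $S(K)$, since $w$ is strictly increasing in $b$ on recorded gaps.

The gap of $K=[0,\epsilon^2]\cup[\epsilon^2+2\epsilon,1]$ is recorded. For $c\ge c_0$, however, $C_D(K)=[0,1]$. By Lemma B.1, any law with support $K$ then has the same cluster sketch as some law with support $[0,1]$.

**(c)** Suppose that the image of $K$ in $\mathbb R/\mathbb Z$ lies in an arc of length less than $1/2$. Let $\ell$ and $z$ be the length and center of the shortest such arc, and set $\psi(\eta)=(\tfrac12-\ell)e^{2\pi iz}\in\mathbb C=\mathbb R^2$. Otherwise set $\psi(\eta)=0$. This sketch is continuous.

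A reward rotates the arc. An arc shorter than $1/2$ contains a union of sets exactly when it contains the shortest arc of each of them. Hence $\psi$ is closed at $\gamma=1$.

For $n>1/c$, the uniform law on $\{0,\dots,n\}+[0,1/4]$ has a single cluster and a nonzero sketch. By Lemma B.1, some law with support $[0,n+1/4]$ has the same value of $G_{c,D,L}$. Its sketch is zero. ∎
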